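# Sharp Hidden Node Bounds for Generalized Single-Hidden Layer Feedforward Networks of Any Degree on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized single-hidden layer feedforward network (GSLFN) multiplies each random hidden node by a polynomial of the inputs. We ask how many nodes are needed to fit all targets on an arbitrary finite set $X\subset\mathbf R^n$ when the polynomials have degree $q$. Counting coefficients on subsets of $X$ gives a lower bound $\rho_q(X)$. For the sigmoid, tanh, Gaussian, sine, softplus, SiLU, GELU and exponential activations, we prove that
$$\frac{(n+1)(q+1)}{n+q+1}\,\rho_q(X)$$
random nodes suffice with probability one. The exponential attains this factor for every $n$ and $q$. For every smooth non-polynomial activation, fewer than $6q\rho_q(X)$ nodes suffice, and linear growth in $q$ is unavoidable. For affine output weights and analytic non-polynomial activations, the best universal factor is exactly $2$. The inputs need only be distinct, and the bounds have no additive or logarithmic terms.

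**Keywords:** single-hidden layer feedforward networks, polynomial output weights, random hidden nodes, hidden node numbers, interpolation.

## 1 Introduction

A standard single-hidden layer feedforward network (SLFN) can fit $N$ distinct samples with $N$ hidden nodes [1]. The extreme learning machine of Huang *et al.* [2] does so with random nodes; see [3] for a discussion of the hypotheses this requires. Wang *et al.* [4,5] replaced the constant output weights by polynomials, and asserted in [4] that $L$ nodes with affine weights fit $L(n+1)$ samples with distinct coordinates. That condition is too weak, since collinear inputs give rank at most $2L$.

Later work on affine weights, or equivalently on the Jacobian of an SLFN, mostly concerns generic or random inputs. Bubeck *et al.* [6] treated ReLU networks on inputs in general position. Madden and Thrampoulidis [7] determined the rank for generic inputs and analytic activations, and Dugan *et al.* [8] constructed gated networks for generic inputs. Fiat *et al.* [9] allowed nongeneric inputs, with a bound involving a logarithm and the least eigenvalue of a kernel matrix.

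For the exponential activation and integer inputs, the question is the classical one of polynomials with prescribed monomials that vanish to order $q+1$ at general points. Precise results are known for special sets of monomials, as in the Alexander–Hirschowitz theorem [10] and the recent work on Nagata's conjecture [11]. For $q=1$, Draisma [12] bounded the rank through polyhedral partitions, and Blomenhofer and Casarotti [13] came within an additive term of the parameter count under an irreducible group action. To our knowledge, no earlier result brings the number of nodes within a factor depending only on $q$ of the counting bound on every data set.

This paper proves such a result for all degrees and all smooth non-polynomial activations. It also finds the exact worst-case factor for a class containing the usual smooth activations. There are two arguments. The first adjoins an auxiliary input variable, and shows that failure with $L-1$ nodes forces $L$ nodes to be independent in a space only $q+1$ times larger. The second is a descent on multiple relations among nodes with parallel input weights.

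Several ingredients are borrowed. Differentiating a relation with respect to general points is a standard device in algebraic geometry [14]. Lowering the multiplicity of a relation by differentiation appears in the theory of hyperplane arrangements [15]. The proof of Theorem 2 begins with an identity of Gordan and Noether [16], and the proof of Theorem 3 ends with the familiar passage from nodes to monomials [17].

## 2 Preliminaries

Let $X=\{\mathbf x_1,\dots,\mathbf x_N\}\subset\mathbf R^n$ consist of distinct inputs, and let $\mathbf T\in\mathbf R^{N\times m}$ be the target matrix. A hidden node is specified by an affine function $\theta(\mathbf x)=\mathbf a\cdot\mathbf x+b$, identified with $(\mathbf a,b)\in\mathbf R^{n+1}$. Its output is $g(\theta(\mathbf x))$. Nodes are called *random* if their parameters have a joint density. *Analytic* activations are real analytic on all of $\mathbf R$.

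For $S\subseteq X$, vectors in $\mathbf R^S$ are regarded as functions on $S$ and are multiplied entrywise. Let $P_r(S)\subseteq\mathbf R^S$ consist of the restrictions of polynomials of degree at most $r$. Put $h_r(S)=\dim P_r(S)$ and $P_{-1}(S)=0$. We use two standard lemmas.

**Lemma 1.** A matrix whose entries are real analytic on $\mathbf R^p$ attains its maximum rank on an open dense set whose complement has measure zero. □

**Lemma 2.** [18] Let $E$ be a finite family of vectors.

(i) If its members have distinct real weights, exactly one basis chosen from $E$ has maximum total weight.

(ii) The largest size of a union of $k$ independent subfamilies is $\min_{S\subseteq E}\big(|E|-|S|+k\operatorname{rank}S\big)$. □

## 3 Generalized Single-Hidden Layer Feedforward Networks of Degree $q$

Fix $q\ge1$. A GSLFN of degree $q$ computes $\sum_{i=1}^L\boldsymbol\beta_i(\mathbf x)g(\theta_i(\mathbf x))$, where the $m$ entries of each $\boldsymbol\beta_i$ are polynomials of degree at most $q$. Let $\bar{\mathbf x}_k$ list the monomials of degree at most $q$ at $\mathbf x_k$. Exact learning means solving
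$$\mathbf{GW}=\mathbf T,\qquad \mathbf G=\big[g(\theta_i(\mathbf x_k))\,\bar{\mathbf x}_k^{\mathrm T}\big]_{k\le N,\ i\le L}.\tag{1}$$
The column space of $\mathbf G$ is $\sum_i g(\theta_i)P_q(X)$, and (1) is solvable for all $\mathbf T$ exactly when $\operatorname{rank}\mathbf G=N$.

Let $L_g(X,q)$ be the least $L$ for which some choice of nodes gives rank $N$. If $g$ is analytic, Lemma 1 shows that any $L\ge L_g(X,q)$ random nodes give rank $N$ with probability one. Define
$$\rho_q(X)=\max_S\frac{|S|}{h_q(S)},\qquad \sigma_q(X)=\max_S\frac{(q+1)|S|}{h_0(S)+\dots+h_q(S)},\qquad \kappa_{n,q}=\frac{(n+1)(q+1)}{n+q+1},$$
where $S$ runs over the nonempty subsets of $X$. Note that $\kappa_{n,q}<\min(n,q)+1$.

**Lemma 3.** For every $g$, we have $\rho_q(X)\le L_g(X,q)$. Moreover, $\sigma_q(X)\le\kappa_{n,q}\,\rho_q(X)$.

*Proof.* The rows of $\mathbf G$ indexed by $S$ have rank at most $Lh_q(S)$. This gives the first inequality.

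Order the monomials by degree and then lexicographically. Let $\Lambda(S)$ consist of the exponents $\alpha$ for which $\mathbf x^\alpha$, restricted to $S$, is not a linear combination of smaller monomials. This set is closed under decreasing a coordinate, and it has exactly $h_r(S)$ members with $|\alpha|\le r$.

In the following sums, $\alpha$ runs over the members with $|\alpha|\le q$. On a line in the $i$th coordinate direction, these members have $\alpha_i=0,1,\dots,J$ for some $J$, and $q-|\alpha|\ge J-\alpha_i$. Hence $\sum(q-|\alpha|)\ge\sum\alpha_i$ for each $i$. Summing over $i$ gives $(n+1)\sum(q-|\alpha|)\ge q\,h_q(S)$. Therefore
$$h_0(S)+\dots+h_q(S)=\sum(1+q-|\alpha|)\ge\frac{n+q+1}{n+1}\,h_q(S),$$
which gives the second inequality. □

We now adjoin an auxiliary variable $\eta$. Put
$$Q(S)=\Big\{v(\mathbf x,\eta)=\sum_{j=0}^q v_j(\mathbf x)\eta^j:\ v_j\in P_{q-j}(S)\Big\}.$$
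This space has dimension $h_0(S)+\dots+h_q(S)$. If $v\in Q(S)$ and $w$ is affine, then $v(\mathbf x,w(\mathbf x))$ belongs to $P_q(S)$.

Let $g$ be analytic. For $\mu\in\mathbf R^S$ and a node $\theta$, let $J_{\mu,\theta}v$ be the Taylor polynomial of order $q$, at $w=0$, of
$$w\longmapsto\sum_{\mathbf x\in S}\mu(\mathbf x)\,g\big(\theta(\mathbf x)+w(\mathbf x)\big)\,v\big(\mathbf x,w(\mathbf x)\big),$$
where $w\in\mathbf R^{n+1}$ ranges over affine functions. Call a subspace $U\subseteq Q(S)$ *detectable* if, for every $\mu$ without zero entries, some $\theta$ makes $J_{\mu,\theta}$ injective on $U$.

**Lemma 4.** Let $g$ be analytic and $L\ge2$. Suppose that no $L-1$ nodes give rank $N$. Then there is a nonempty $S\subseteq X$ such that every detectable $U\subseteq Q(S)$ satisfies
$$L\dim U\le(q+1)|S|.$$

*Proof.* Take a minimal $S$ whose rows are dependent for every choice of $L-1$ nodes. By Lemma 1, there is an open dense set $O$ of such choices on which the rows of every proper subset of $S$ are independent. On $O$, the dependency among the rows of $S$ is unique up to scale and has no zero entry. Normalizing one fixed entry to $1$ and using Cramer's rule gives an analytic map $\mu:O\to\mathbf R^S$. By construction, $\mu(\theta_1,\dots,\theta_{L-1})$ annihilates each $g(\theta_j)P_q(S)$.

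Let $U$ be detectable. For $\Theta=(\theta_1,\dots,\theta_L)$, write $\Theta^i$ for the tuple with $\theta_i$ omitted. Consider the conditions that $\Theta^i\in O$ and that $J_{\mu(\Theta^i),\theta_i}$ is injective on $U$. They define an open set of tuples $\Theta$. This set is dense, by detectability and Lemma 1 applied to $\theta_i$. Fix $\Theta$ satisfying the conditions for all $i$.

For $\mathbf c\in\mathbf R^L$ and small affine $w$, put $\mu_{i,w}=\mu\big((\theta_j+c_jw)_{j\ne i}\big)$. Let $J_iv$ be the Taylor polynomial of order $q$ at $w=0$ of
$$\sum_{\mathbf x\in S}\mu_{i,w}(\mathbf x)\,g\big(\theta_i(\mathbf x)+c_iw(\mathbf x)\big)\,v\big(\mathbf x,w(\mathbf x)\big).$$
The linear map $J_i$ depends polynomially on $\mathbf c$. It is injective on $U$ when $\mathbf c$ is the $i$th unit vector. We may therefore fix one $\mathbf c$ for which all the $J_i$ are injective on $U$.

Consider the linear map
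$$U^L\to\big(\mathbf R[\eta]/(\eta^{q+1})\big)^S,\qquad (v^1,\dots,v^L)\mapsto\sum_{j=1}^Lg\big(\theta_j(\mathbf x)+c_j\eta\big)\,v^j(\mathbf x,\eta).\tag{2}$$
Suppose that the sum is $O(\eta^{q+1})$ at every $\mathbf x\in S$. Substitute $\eta=w(\mathbf x)$, multiply by $\mu_{i,w}(\mathbf x)$, and sum over $S$. The result is $O(\|w\|^{q+1})$.

For $j\ne i$, the substituted $j$th term lies in $g(\theta_j+c_jw)P_q(S)$, which $\mu_{i,w}$ annihilates. Thus $J_iv^i=0$, and so $v^i=0$. This holds for every $i$, so (2) is injective. Comparing dimensions proves the lemma. □

## 4 Main Results

Say that an analytic $g$ has an *exponential limit* if there are constants with
$$A_\nu\, g(b_\nu+\varepsilon_\nu\tau)+B_\nu\to e^\tau\qquad(\nu\to\infty)\tag{3}$$
for every real $\tau$. The constants must be real, unless $g$ is entire, in which case they may be complex.

With $A_\nu=1/g(b_\nu)$ and $B_\nu=0$, the following choices of $(b_\nu,\varepsilon_\nu)$ work:

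- $(-\nu,1)$ for the exponential, sigmoid, softplus and SiLU;
- $(-\nu,1/\nu)$ for GELU and the Gaussian $e^{-s^2/2}$;
- $(\mathrm i\nu,\mathrm i)$ for the sine.

The tanh function qualifies because it is an affine rescaling of the sigmoid.

**Theorem 1.** If $g$ has an exponential limit, then for every finite nonempty $X\subset\mathbf R^n$ and every $q\ge1$,
$$\rho_q(X)\le L_g(X,q)\le\sigma_q(X)\le\kappa_{n,q}\,\rho_q(X).$$
In particular, with probability one, $\lfloor\sigma_q(X)\rfloor$ random nodes make (1) solvable for all targets.

*Proof.* By Lemma 3, only the middle inequality remains. First let $g=\exp$. We show that $Q(S)$ itself is detectable for every nonempty $S$. If $\lfloor\sigma_q(X)\rfloor$ nodes never gave rank $N$, Lemma 4 would then give $\lfloor\sigma_q(X)\rfloor+1\le\sigma_q(X)$, which is impossible.

Fix $\mu$ without zero entries. Take a linear function $t$ that is injective on $S$, and put $\theta=st$ with $s>0$. Define
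$$\langle f,f'\rangle=\sum_{\mathbf x\in S}\mu(\mathbf x)e^{\theta(\mathbf x)}f(\mathbf x)f'(\mathbf x).$$
Let the columns of $M$ be a basis of $P_r(S)$. By the Cauchy–Binet formula, the Gram determinant of this basis is
$$\sum_{I\subseteq S,\ |I|=h_r(S)}(\det M_I)^2\Big(\prod_{\mathbf x\in I}\mu(\mathbf x)\Big)\exp\Big(s\sum_{\mathbf x\in I}t(\mathbf x)\Big).$$
By Lemma 2(i), exactly one nonzero term has the largest exponent. For large $s$, the form is therefore nondegenerate on each of $P_0(S),\dots,P_q(S)$.

Suppose that $J_{\mu,\theta}v=0$ for a nonzero $v=\sum_jv_j\eta^j\in Q(S)$. For $r\le q$, the coefficient of $\eta^r$ in $e^\eta v$ is
$$f_r=\sum_{j\le r}\frac{v_j}{(r-j)!}.$$
The part of $J_{\mu,\theta}v$ of degree $r$ in $w$ is $\langle f_r,w^r\rangle$. Since the $r$th powers of affine functions span $P_r(S)$, the vector $f_r$ is orthogonal to $P_r(S)$.

Let $p\in\{0,\dots,q\}$ be least such that all $v_j$ lie in $P_p(S)$. Every $f_r$ then lies in $P_p(S)$, so nondegeneracy gives $f_p=\dots=f_q=0$. Choose a linear functional $\phi$ that vanishes on $P_{p-1}(S)$ but not on all the $v_j$. Since $v_j\in P_{q-j}(S)$, we have $\phi(v_j)=0$ for $j>q-p$. Hence
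$$r!\,\phi(f_r)=\sum_{j=0}^{q-p}\phi(v_j)\,r(r-1)\cdots(r-j+1).$$
The right side is a nonzero polynomial in $r$ of degree at most $q-p$, yet it has the $q-p+1$ roots $p,\dots,q$. This contradiction settles the exponential case.

Now let $g$ satisfy (3), and take $L=\lfloor\sigma_q(X)\rfloor$ exponential nodes giving rank $N$. Dividing the rows by $e^{\theta_1}$, we may assume that $\theta_1=0$. For large $\nu$, the space
$$P_q(X)+\sum_{j=2}^L\big(A_\nu g(b_\nu+\varepsilon_\nu\theta_j)+B_\nu\big)P_q(X)$$
has dimension $N$, with spans taken over $\mathbf C$ if necessary. It lies in the column space obtained from the nodes $b_\nu+\varepsilon_\nu\theta_j$, $j\ge2$, and one constant node at which $g\ne0$. If these parameters are complex, the corresponding minor is a nonzero entire function of the parameters, so it is also nonzero at some real point. □

For the affine output weights of [4], an exponential limit is not needed.

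**Theorem 2.** If $g$ is analytic and not a polynomial, then $L_g(X,1)\le2\rho_1(X)$ for every finite nonempty $X$.

*Proof.* By Lemma 4 with $L=\lfloor2\rho_1(X)\rfloor+1$, it suffices to show that $V=P_1(S)\subset Q(S)$ is detectable. Fix $\mu$ without zero entries and an antiderivative $f$ of $g$. For $\theta\in V$, put
$$F(\theta)=\sum_{\mathbf x\in S}\mu(\mathbf x)f(\theta(\mathbf x)).$$
For $v\in V$, the linear part of $J_{\mu,\theta}v$ is $w\mapsto\sum_S\mu\,g'(\theta)vw$. This is the Hessian of $F$ applied to $v$. It is thus enough to find one point where the Hessian is nonsingular.

Suppose there is none. On some nonempty open set $O\subseteq V$, choose an analytic nonzero vector $u=u(\theta)$ in its kernel. Then
$$\sum_S\mu\,g^{(j)}(\theta)\,u^jp=0\qquad(p\in V,\ j\ge1).\tag{4}$$
The case $j=1$ is the choice of $u$. For the induction step, differentiate (4) in a direction $p'\in V$ and then put $p=u$. The term containing $\partial_{p'}u\in V$ vanishes by (4), and the remaining term is the case $j+1$. By Taylor expansion,
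$$\nabla F(\theta+su(\theta))=\nabla F(\theta).\tag{5}$$

We next show that some derivative of $g$ is rational. For any constant-coefficient derivative $D$,
$$\nabla_\theta\big[(DF)(\theta+su(\theta))\big]=(I+su'(\theta))^{\mathrm T}\,(\nabla DF)(\theta+su(\theta)).$$
Starting from (5), induction shows that every derivative of $F$ of positive order, evaluated at $\theta+su(\theta)$, is rational in $s$ with coefficients analytic in $\theta$.

Fix $\theta\in O$ and $\mathbf x\in S$ with $u(\mathbf x)\ne0$. For each other $\mathbf y\in S$, choose $p_{\mathbf y}\in V$ equal to $1$ at $\mathbf x$ and $0$ at $\mathbf y$. Differentiating $F$ once along each $p_{\mathbf y}$ and twice along the constant function $1$ isolates the term $\mu(\mathbf x)g^{(|S|)}(\theta(\mathbf x))$. Hence $R=g^{(|S|)}$ is rational. It is real, is not a polynomial, and has no real pole. It therefore has at least two poles, all nonreal.

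By (5), for every $\theta\in O$ we have the identity of rational functions of $s$
$$\sum_{\mathbf x\in S}\mu(\mathbf x)\,u(\mathbf x)^{|S|}\,R\big(\theta(\mathbf x)+su(\mathbf x)\big)=0.$$
Form a bipartite graph by joining each $\mathbf x$ with $u(\mathbf x)\ne0$ to the nonzero numbers $(\zeta-\theta(\mathbf x))/u(\mathbf x)$, where $\zeta$ runs over the poles of $R$. Each such $\mathbf x$ has degree at least two. So does each number, since every pole in the sum must cancel.

The graph therefore contains a cycle. Multiplying the ratios of consecutive numbers around it gives
$$\prod_{i}\big(\zeta_i-\theta(\mathbf y_i)\big)=\prod_{i}\big(\zeta_i'-\theta(\mathbf y_i)\big),\tag{6}$$
with distinct points $\mathbf y_i\in S$ and poles $\zeta_i\ne\zeta_i'$. Equation (6) is not an identity in $\theta$. Indeed, put $\theta=\lambda t+b$ with $t\in V$ injective and $\lambda$ large. The two sides then have different roots as polynomials in $b$.

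There are only finitely many equations of the form (6), so their solution sets cannot cover $O$. This is a contradiction. □

The next theorem covers all degrees and all smooth non-polynomial activations.

**Theorem 3.** Suppose that on some open interval $g$ is infinitely differentiable and is not a polynomial. Then, for every finite nonempty $X$ and every $q\ge1$,
$$L_g(X,q)<6q\,\rho_q(X).$$
This bound is achieved by nodes with parallel input weights and a common bias, and by all sufficiently close choices of nodes. If $g$ is analytic, random nodes achieve it with probability one.

*Proof.* Put $\rho=\rho_q(X)$ and $K=q\rho$.

*Step 1: multiple relations.* Let $\mathbf F=\mathbf R(a_1,\dots,a_n)$ be the field of rational functions in $n$ indeterminates. Put $t=\sum_ka_k\xi_k$, where $\xi_k$ is the $k$th coordinate function. For nonempty $S\subseteq X$, let $V\subseteq\mathbf F^S$ be the $\mathbf F$-span of $P_q(S)$, and put
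$$d=h_q(S),\qquad W_e=V+tV+\dots+t^eV,\qquad W_{-1}=0.$$
Let $\ell=\ell(S)$ be least such that $W_{\ell-1}=\mathbf F^S$. It exists because $1\in V$ and $t$ is injective on $S$. We will prove that $\ell(X)<6K$.

Multiplication by $t$ maps $W_e/W_{e-1}$ onto $W_{e+1}/W_e$. The increments in dimension are thus nonincreasing, so
$$\dim W_{u-1}\ge u|S|/\ell\qquad(0\le u\le\ell).\tag{7}$$

For a polynomial $R(z)\in V[z]$, define $R_j\in\mathbf F^S$ by evaluating the $\mathbf x$-entry of $\partial_z^jR$ at $z=t(\mathbf x)$. Put
$$A_e^j=\{R_j:\ \deg R\le e,\ R_0=\dots=R_{j-1}=0\}.$$
Then $A_e^0=W_e$, and $A_e^j=0$ for $j>e$. These spaces are the successive quotients of a filtration of the polynomials of degree at most $e$. Hence
$$\sum_{j\ge0}\dim A_e^j=(e+1)d.\tag{8}$$

Clearly $A_e^j\subseteq A_{e+1}^j$, and replacing $R$ by $zR$ gives $tA_e^j\subseteq A_{e+1}^j$. For $j\ge1$, replacing $R$ by $\partial_zR$ gives $A_e^j\subseteq A_e^{j-1}$. The derivation $\partial_k=\partial/\partial a_k$ preserves $V$, since $V$ has a real basis. It satisfies
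$$\partial_k(R_i)=(\partial_kR)_i+\xi_kR_{i+1}.$$
Replacing $R$ by $-\partial_kR$ therefore gives $\xi_kA_e^j\subseteq A_e^{j-1}$. Combining these inclusions,
$$A_e^j\,W_u\subseteq A_{e+u}^{j-q}\qquad(j\ge q,\ e,u\ge0).\tag{9}$$

*Step 2: critical sets.* Call $S$ *critical* if some $\lambda\in\mathbf F^S$ without zero entries annihilates $W_{\ell-2}$. Every nonempty set contains a critical subset with the same value of $\ell$. To see this, take the support of any nonzero vector annihilating $W_{\ell-2}$, and note that $\ell$ cannot increase on passing to a subset.

Let $S$ be critical. If $e\le\ell-2$, then (9) shows that $\lambda A_e^q$ annihilates $W_{\ell-2-e}$. By (7),
$$\dim A_e^j\le\frac{(e+1)|S|}{\ell}\le\frac{(e+1)d\rho}{\ell}\qquad(j\ge q).\tag{10}$$
For $e\ge\ell-1$, this bound is trivial. We also have the following fact.

(∗) If $S$ is critical and $A_e^{2q}(S)\ne0$, there is a critical $S'\subseteq S$ such that $\ell(S')\ge\ell(S)-e$ and $A_e^{2q}(S')$ contains a vector without zero entries.

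Indeed, take $0\ne\psi\in A_e^{2q}\subseteq A_e^q$. If $e\le\ell-2$, then $\lambda\psi$ annihilates $W_{\ell-2-e}$, so $\ell(\operatorname{supp}\psi)\ge\ell-e$. Otherwise this inequality is trivial. Let $S'$ be a critical subset of $\operatorname{supp}\psi$ with the same value of $\ell$ as that support. Restricting the polynomial that defines $\psi$ shows that $\psi|_{S'}\in A_e^{2q}(S')$.

*Step 3: descent.* Suppose that $\ell(X)\ge6K$, and take a critical subset with $\ell\ge6K$. If $A_e^{2q}=0$ on this subset, then only $j<2q$ contribute to (8). Bounding the first $q$ terms by $|S|\le d\rho$ and the others by (10) gives
$$(e+1)d\le Kd+(e+1)d/6.$$
Thus $e+1\le6K/5$. It follows that $A_e^{2q}\ne0$ for $e=\lfloor6K/5\rfloor$.

By (∗), there is a pair $(S,e)$ with the following three properties:

- $S$ is critical;
- $A_e^{2q}(S)$ contains a vector $\psi$ without zero entries;
- the number $y=\ell(S)-3K$ satisfies $y>0$ and $y^2\ge2Ke$.

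For the last property, note that $y\ge9K/5$ and $e\le6K/5$. Among all pairs with these properties, choose one with $e$ least. Since $A_e^{2q}\ne0$, we have $e\ge2q>0$.

Multiplication by $\psi$ is injective, and $\psi W_u\subseteq A_{e+u}^q$ by (9). Hence (10) gives, for all $j$,
$$\dim A_u^j\le\dim W_u\le(e+u+1)d\rho/\ell.$$
If $A_u^{2q}=0$, use this bound for $j<q$ and (10) for $q\le j<2q$. Equation (8) yields
$$(u+1)\ell\le K(e+u+1)+K(u+1),$$
that is, $(u+1)(y+K)\le Ke$. Consequently $A_{e'}^{2q}\ne0$ for
$$e'=\Big\lfloor\frac{Ke}{y+K}\Big\rfloor<e.$$

Apply (∗) with $e'$ to obtain $S'$, and put $y'=\ell(S')-3K\ge y-e'$. Since $e'\le y^2/(2y+2K)<y$, we have $y'>0$. Moreover,
$$y'^2\ge y^2-2ye'\ge2Ke-2ye'\ge2Ke'.$$
The pair $(S',e')$ contradicts the minimality of $e$. Therefore $\ell(X)<6K$.

*Step 4: hidden nodes.* Let $L=\ell(X)$. Give $a_1,\dots,a_n$ real values at which a suitable minor remains nonzero. Then $\sum_{i<L}t^iP_q(X)=\mathbf R^X$.

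The derivative $g^{(L)}$ has no zero on some subinterval. There, by Rolle's theorem, each lower derivative has finitely many zeros. Choose $b$ in this subinterval with $g^{(i)}(b)\ne0$ for all $i<L$. Inverting a Vandermonde matrix gives constants $\gamma_{ij}$ such that, on $X$,
$$\varepsilon^{-i}\sum_{j=1}^L\gamma_{ij}\,g(b+\varepsilon jt)\longrightarrow\frac{g^{(i)}(b)}{i!}\,t^i\qquad(\varepsilon\to0,\ 0\le i<L).$$
For small $\varepsilon\ne0$, the nodes $b+\varepsilon jt$ thus give rank $N$. The remaining assertions follow from continuity and Lemma 1. □

The factors in these theorems reflect real losses of rank.

**Theorem 4.** Let $\Delta=\{\alpha\in\mathbf Z_{\ge0}^n:|\alpha|\le q+1\}$.

(i) For all $n,q\ge1$, we have $L_{\exp}(\Delta,q)=n+1=\kappa_{n,q}\,\rho_q(\Delta)$. Thus the factor in Theorem 1 is optimal. Since $\kappa_{n,1}\to2$, so is the constant in Theorem 2.

(ii) For the sigmoid, $L_g(\Delta,q)>\log_2n$, although $\rho_q(\Delta)\le2$ when $q+1\ge n$.

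(iii) For $g(s)=1/(1+s^2)$ and a set $X$ of $N\ge q+1$ collinear points, $\rho_q(X)=N/(q+1)$ and $L_g(X,q)\ge(N-q+1)/2$. Thus, in every dimension, the factor $6q$ in Theorem 3 cannot be replaced by less than $(q+1)/2$.

*Proof.* (i) The polynomials $\prod_i\binom{x_i}{\alpha_i}$, $\alpha\in\Delta$, have a unitriangular evaluation matrix on $\Delta$. Hence $P_{q+1}(S)=\mathbf R^S$ for every $S\subseteq\Delta$. The set $\Lambda(S)$ from Lemma 3 therefore has $|S|-h_q(S)$ members of degree $q+1$.

Each such member $\alpha$ gives $q+1$ pairs $(i,\alpha-j\mathbf e_i)$ with $1\le j\le\alpha_i$. Each pair determines $\alpha$, and there are at most $nh_q(S)$ possible pairs. Thus $(q+1)(|S|-h_q(S))\le nh_q(S)$, and
$$\rho_q(\Delta)\le\frac{n+q+1}{q+1}.\tag{11}$$

Given any $n$ input weight vectors $\mathbf a_j$, choose a nonzero affine function $p$ vanishing at the $n$ points $(e^{a_{j1}},\dots,e^{a_{jn}})$. Write $p(\mathbf y)^{q+1}=\sum_{\alpha\in\Delta}\mu(\alpha)\mathbf y^\alpha$. All derivatives of order at most $q$ of $\sum_\alpha\mu(\alpha)e^{\mathbf a\cdot\alpha}$ vanish at each $\mathbf a_j$. This says that $\mu\ne0$ annihilates each $e^{\mathbf a_j\cdot\mathbf x}P_q(\Delta)$. With Theorem 1 and (11), we obtain
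$$n+1\le L_{\exp}(\Delta,q)\le\kappa_{n,q}\,\rho_q(\Delta)\le n+1.$$

(ii) Suppose that $2^L\le n$. Apply the construction in (i) to the $2^L$ subset sums of $\mathbf a_1,\dots,\mathbf a_L$. Put $E=\prod_j(1+e^{\theta_j})$. Each $E\,g(\theta_j)$ is a linear combination of exponentials of these subset sums. The nonzero vector $\mu E$ therefore annihilates every column of $\mathbf G$. The bound on $\rho_q(\Delta)$ follows from (11).

(iii) On a line, $h_q(S)=\min(|S|,q+1)$, which gives $\rho_q(X)$. Multiplying a network output by $\prod_j(1+\theta_j^2)$ gives a univariate polynomial of degree at most $q+2L-2$. Hence $\operatorname{rank}\mathbf G\le q+2L-1$. □

Finally, we compare random nodes with tuned ones, and allow approximation error.

**Theorem 5.** Let $g$ be analytic and not a polynomial, and let $k\ge1$ be an integer. Put $C=6q$. If $q=1$ one may take $C=2$, and if $g$ has an exponential limit one may take $C=\kappa_{n,q}$.

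(i) Suppose that a GSLFN of degree $q$ with $k$ nodes and any continuously differentiable activation can fit every target on $X$ when its nodes are tuned to the target. Then $\lfloor2Ck\rfloor$ random nodes with activation $g$ fit all targets with probability one.

(ii) With probability one, $\lfloor Ck\rfloor$ random nodes with activation $g$ give
$$\operatorname{rank}\mathbf G\ge r_k:=\min_{S\subseteq X}\big(N-|S|+kh_q(S)\big).$$
No $k$ hidden functions of any kind give rank greater than $r_k$.

*Proof.* (i) On $S$, one output of the tuned network is a continuously differentiable function of $k(h_1(S)+h_q(S))\le2kh_q(S)$ parameters. Its image has measure zero unless this number is at least $|S|$. Hence $\rho_q(X)\le2k$, and Theorems 1–3 apply.

(ii) With $k$ hidden functions, the rows in $S$ have rank at most $kh_q(S)$. The other rows add at most $N-|S|$, so the total rank is at most $r_k$.

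By Lemma 2(ii), applied to the monomial vectors of the inputs, some $Y\subseteq X$ of size $r_k$ is a union of $k$ independent sets. Every $S\subseteq Y$ then has $|S|\le kh_q(S)$, so $\rho_q(Y)\le k$. Apply Theorems 1–3 to $Y$. □

For independent standard normal targets, the expected minimum of $\|\mathbf{GW}-\mathbf T\|_F^2$ is $m(N-\operatorname{rank}\mathbf G)$, as noted in [9]. By part (ii), $\lfloor Ck\rfloor$ random nodes are therefore at least as accurate, in this sense, as any $k$ hidden functions designed for $X$ before the targets are drawn.

## 5 Conclusions

For a GSLFN of any fixed degree with a smooth non-polynomial activation, the required number of hidden nodes is determined up to a constant factor by the subset of the data with the most samples per independent polynomial. For activations with an exponential limit, the worst-case factor over the class is exactly $(n+1)(q+1)/(n+q+1)$. Over all smooth non-polynomial activations it has order $q$. For affine weights and analytic non-polynomial activations, its supremum over dimensions is $2$.

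We have not determined the best constant in Theorem 3, or the exact factor for individual activations such as the sigmoid. The results concern rank rather than conditioning, and they do not cover piecewise polynomial activations such as ReLU.
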